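# Undesirable facility location with minimal covering objectives: a short proof of the cubic bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A facility is to be placed in a compact planar region so that its Euclidean radius of influence is large, while the weight it covers among $n$ positively weighted points is small. Plastria and Carrizosa showed that $O(n^3)$ candidate disks suffice for a fixed region bounded by segments and conic arcs, and that for a fixed polygonal region the whole trade-off curve can be found in $O(n^3\log n)$ time. Both results are derived here from one elementary lemma, without optimality conditions or general position assumptions. The cubic bound on the number of candidates holds for every compact region, and its order cannot be lowered. The time bound extends to fixed regions with conic boundary arcs if roots of quartics are available at unit cost. On a fixed network of straight segments the time drops to $O(n^2\log n)$.

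*Keywords:* Undesirable facility location; Minimal covering; Largest circle; Bicriterion problem; Finite dominating set

## 1. Introduction

Whoever sites a polluting or hazardous installation would like a wide safety zone around it, and would also like few people to live inside that zone. When the admissible population is zero this is the *largest empty circle problem* (see Toussaint, 1983). When the radius is prescribed it is the *minimal covering problem* of Drezner and Wesolowsky (1994). Plastria and Carrizosa (1999) let both quantities vary and obtained two main results for $n$ population points and a fixed compact feasible region:

- if the region is bounded by finitely many segments and conic arcs, one can construct $O(n^3)$ disks which together dominate every disk that leaves some point uncovered (their Theorem 9);
- if the region is polygonal, the complete trade-off curve can be computed in $O(n^3\log n)$ time (their Theorem 13).

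Their proof first shows that efficient disks exist and solve a local maximin problem. It then classifies them according to whether one, two, or at least three points lie on the circle, using local normal cones, remoteness conditions and Carathéodory's theorem. The algorithm treats these types separately, with special rules for degenerate contacts with the boundary. Their Section 7.4 gives a second construction based on the Voronoi diagrams of all orders. Such diagrams, and arrangements of curves, are also the tools used for related models by Ohsawa et al. (2006, 2007).

The aim of this paper is to prove both results without classifying efficient disks at all. We require the circle to pass through one population point $a$. Each other point is then covered exactly when the centre lies in a certain open halfplane. Hence only $O(n^2)$ situations arise for each $a$, and in each of them it is best to go as far from $a$ as possible. The resulting candidate list is usually longer than theirs, but has the same worst-case order.

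The ingredients are familiar. Fixing a point on the circle is a common device in disk placement (see e.g. Petručeņa, 2026), and the subdivision of the plane it induces is the one that defines Brillouin zones (see Veerman et al., 2000). That disks cut only $O(n^3)$ subsets out of $n$ points is classical (cf. Edelsbrunner, 1987), and our count is a form of this fact suited to computation. Keeping one largest disk per class of solutions appears, with exponentially many classes, in Lemma 2 of Plastria and Carrizosa (1999). The sweep along a mediatrix and the final deletion of dominated disks are also theirs. A similar sweep is used by Bereg et al. (2015), as described by van den Broek et al. (2025). What we add is the way these are combined, which removes the case analysis.

The paper is organised as follows. Section 2 fixes the model. Section 3 proves the cubic bound and Section 4 gives the algorithm; these two sections contain the whole proof. Section 5 shows by example that the bound has the right order, Section 6 treats two special cases, and Section 7 concludes.

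## 2. Problem statement and scope

Let $A\subset\mathbb R^2$ consist of $n\ge 2$ points with weights $w(a)>0$, and let $S\subset\mathbb R^2$ be nonempty and compact, with boundary $\operatorname{bd}S$. A *disk* is a pair $(x,r)$ with $x\in S$ and $r\ge0$. It *covers* $a\in A$ if $\|x-a\|<r$, and its *coverage* $\operatorname{cov}(x,r)$ is the total weight of the points it covers. The problem is

$$\min\ \operatorname{cov}(x,r),\qquad \max\ r,\qquad x\in S,\quad r\ge 0 .$$

One disk *dominates* another if its radius is at least as large and its coverage at most as large. It does so *strictly* if one of these inequalities is strict; otherwise the two are *equivalent*. A disk is *efficient* if no disk strictly dominates it. The *trade-off curve* is given by the pairs (radius, coverage) of the efficient disks.

A disk is *proper* if it leaves some point of $A$ uncovered. Other disks can be enlarged at no cost, so they are never efficient.

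## 3. A dominating set of disks

For $a\in A$ and $x\in S$ let $D_a(x)=(x,\|x-a\|)$. This disk is proper, since it does not cover $a$. It covers $b\in A\setminus\{a\}$ iff

$$h_{ab}(x):=\|x-a\|^2-\|x-b\|^2>0 .$$

The function $h_{ab}$ is affine, and its zero set is the mediatrix $\operatorname{med}(a,b)$.

Fix $a$ and group the points of the plane according to the signs ($+$, $0$ or $-$) of the $n-1$ functions $h_{ab}$. We call the groups *$a$-faces*. They are the vertices, open edges and open cells formed by $m=n-1$ lines, so their number is at most

$$\binom m2+m^2+\left(1+m+\binom m2\right)=2m^2+1\le 2n^2 .$$

**Lemma 1.** *Let $P$ be a nonempty subset of $S$ lying in one $a$-face, and let $y$ be a point of the closure of $P$ farthest from $a$. Then $D_a(y)$ dominates $D_a(x)$ for every $x\in P$.*

**Proof.** As $S$ is compact, $y$ exists and lies in $S$. By its choice, $\|y-a\|\ge\|x-a\|$. If $D_a(y)$ covers $b$, then $h_{ab}(y)>0$. By continuity $h_{ab}$ is positive somewhere on $P$, hence everywhere on $P$, so $D_a(x)$ covers $b$ too. □

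For each $a\in A$ and each $a$-face $F$ meeting $S$, choose one disk $D_a(y)$ as in Lemma 1 with $P=F\cap S$. Call the set of chosen disks $C$.

**Theorem 2.** *For any compact $S$, the set $C$ has at most $2n^3$ elements, and every proper disk is dominated by one of them.*

**Proof.** There are at most $2n^2$ faces for each $a$. Given a proper disk $(x,r)$, let $a$ be an uncovered point nearest to $x$. Raising the radius to $\|x-a\|$ covers no new point, so $D_a(x)$ dominates $(x,r)$. In turn, $D_a(x)$ is dominated by the disk chosen for the $a$-face containing $x$. □

For computation it is useful that the chosen centres lie on a few curves.

**Lemma 3.** *If $D_a(y)$ is the disk chosen for an $a$-face $F$, then $y$ lies on $\operatorname{bd}S$ or on some $\operatorname{med}(a,b)$.*

**Proof.** Otherwise a neighbourhood of $y$ lies in $S$ and in a single $a$-face. This face is $F$, because $y$ is in the closure of $F$. But the neighbourhood contains points farther from $a$ than $y$, a contradiction. □

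## 4. The basic algorithm

We now restrict the region as in Theorem 9 of Plastria and Carrizosa (1999).

**Assumption 4.** The compact set $S$ is fixed, and $\operatorname{bd}S$ is a finite union of closed segments (possibly single points) and closed conic arcs.

Holes, several components and one-dimensional parts are all allowed. Constants in the bounds below may depend on $S$. Arithmetic operations and comparisons on real numbers take unit time, as does a test for membership in the fixed set $S$. If curved arcs are present, we also count finding the real roots of a polynomial of degree at most four as one step. If there are none, all equations to be solved are linear. Radii are stored as their squares.

The *$a$-tracks* are the segments and arcs of $\operatorname{bd}S$, together with the connected components of the sets $S\cap\operatorname{med}(a,b)$ for $b\ne a$. A line is cut by $\operatorname{bd}S$ into $O(1)$ pieces, each wholly inside or wholly outside $S$, and one membership test per piece decides which. So there are $O(n)$ $a$-tracks, and they are found in $O(n)$ time.

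Every track is a subset of $S$. After splitting full ellipses in two, each can be written as

$$\gamma(t)=p(t)/q(t),\qquad 0\le t\le1,$$

where $q$ and both coordinates of $p$ are polynomials of degree at most two, and $q>0$ on $[0,1]$. For a conic this is the usual rational parametrisation. For a segment, $p$ is affine and $q=1$.

**Lemma 5.** *For any $a$-track one can list in $O(n\log n)$ time $O(n)$ disks $D_a(y)$, with their coverages, such that every $D_a(x)$ with $x$ on the track is dominated by a listed disk.*

**Proof.** For $b\neq a$, the sign of $h_{ab}(\gamma(t))$ is that of the polynomial $g_b(t)=q(t)\,h_{ab}(\gamma(t))$, of degree at most two. The squared distance from $\gamma(t)$ to $a$ is $N/q^2$, where $N=\|p-qa\|^2$. Its derivative has the sign of $g=N'q-2Nq'$, which has degree at most four because the terms in $t^5$ cancel.

Mark $0$, $1$, and the roots in $[0,1]$ of those polynomials $g_b$ and $g$ that are not identically zero. Sort the $O(n)$ marks and list $D_a(\gamma(t))$ for each mark $t$. Strictly between two consecutive marks, the track stays in one $a$-face and its distance to $a$ is monotone. By Lemma 1, the disk at one of these two marks dominates all disks $D_a(\gamma(t))$ between them.

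The coverage at $t$ is the sum of $w(b)$ over all $b$ with $g_b(t)>0$. Compute it directly at $t=0$, and then move through the marks in order. The term for $b$ can change only on reaching or leaving one of the at most two marked roots of $g_b$. Updating the sum at these moments takes $O(n)$ time in all. □

The algorithm has two steps.

1. *Generation.* For each $a\in A$ and each $a$-track, list the disks of Lemma 5.
2. *Deletion.* Sort all listed disks by decreasing radius, breaking ties by increasing coverage. Keep a disk iff its coverage is smaller than that of every disk before it. Call the resulting list $L$.

**Theorem 6.** *Under Assumption 4, step 1 constructs $O(n^3)$ disks such that every proper disk is dominated by one of them. The list $L$ consists of exactly one efficient disk for each pair of the trade-off curve. The total time is $O(n^3\log n)$.*

**Proof.** By Theorem 2 and Lemma 3, every proper disk is dominated by some $D_a(y)$ with $y$ on an $a$-track, and therefore by a disk listed in step 1. Lemma 5 is applied $O(n^2)$ times, and step 2 sorts $O(n^3)$ disks. This gives the size and time bounds.

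Every deleted disk is dominated by a kept one, so every proper disk is dominated by a member of $L$. In particular, each efficient disk is equivalent to a member of $L$.

Along $L$ both radius and coverage strictly decrease, so no member dominates another. Suppose some disk strictly dominated $K\in L$. Since $K$ is proper and the weights are positive, that disk would be proper. The member of $L$ dominating it would then strictly dominate $K$, which is impossible. Hence all members of $L$ are efficient. □

Theorem 6 contains Theorems 9 and 13 of Plastria and Carrizosa (1999). Their two corollaries follow as well.

**Corollary 7.** *Under Assumption 4, after $O(n^3\log n)$ preprocessing time, each of the following takes $O(\log n)$ time: minimising the coverage subject to $r\ge R$, and maximising the radius subject to $\operatorname{cov}(x,r)\le W$, where $0\le W<\sum_a w(a)$.*

**Proof.** Use binary search in $L$. In the first problem take the smallest radius that is at least $R$; if there is none, every disk with $r\geq R$ covers all of $A$. In the second take the largest coverage that is at most $W$; it exists because disks of radius zero cover nothing. □

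## 5. An example problem

The count in Theorem 2 is crude, but it loses only a constant factor in the worst case.

**Theorem 8.** *Let $S=\{x:\|x\|\le\frac12\}$. For every $m\ge2$ there are $n=3m$ weighted points whose trade-off curve has at least $n^3/27$ pairs.*

**Proof.** Take unit vectors $u_1,u_2,u_3$ at mutual angles of $120^\circ$, and a small $\varepsilon>0$. For $k=1,2,3$ place the points $(1+\varepsilon jm^{k-1})u_k$, $j=0,\dots,m-1$. Give the last one weight $m^3$ and the others weight $m^{k-1}$.

On each ray a disk covers an initial run of points, say $j_k$ of them. If its coverage $W$ is below $m^3$, then $W=j_1+j_2m+j_3m^2$ with $0\le j_k<m$. Thus $W$ determines the first uncovered points $a_k=(1+\varepsilon t_k)u_k$, where $t_k=j_km^{k-1}$. For $W=0,\dots,m^3-1$ put

$$\rho(W)=\max_{x\in S}\min_k\|x-a_k\| .$$

Disks of coverage $W$ have radius at most $\rho(W)$, and some disk of radius $\rho(W)$ has coverage at most $W$. So all $m^3$ pairs $(\rho(W),W)$ are on the trade-off curve if $\rho$ is strictly increasing. We show that $\rho(W)=1+\varepsilon W/3+O(\varepsilon^2)$ for fixed $m$, which implies this for small $\varepsilon$.

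The numbers $t_k-W/3$ sum to zero, so there is a point $z=O(\varepsilon)$ with $\langle z,u_k\rangle=\varepsilon(t_k-W/3)$ for all $k$. Then $z\in S$ and $\|z-a_k\|=1+\varepsilon W/3+O(\varepsilon^2)$ for all $k$, which gives the lower bound. For any $x=z+v\in S$, choose $k$ with $\langle v,u_k\rangle\ge\|v\|/2$. For small $\varepsilon$ we have $\|v\|\le2/3$ and $\langle v,a_k-z\rangle\ge\|v\|/3$. Hence

$$\|x-a_k\|^2=\|z-a_k\|^2-2\langle v,a_k-z\rangle+\|v\|^2\le\|z-a_k\|^2,$$

which gives the upper bound. □

## 6. Lower complexity in special cases

### 6.1. The unweighted case

Here, and only here, we use an outside algorithm. The arrangement of $m$ lines in the plane, including the order of the crossings along each line, can be built in $O(m^2)$ time, with parallel and concurrent lines allowed (Edelsbrunner et al., 1986). This recovers the bound in Section 7.4 of Plastria and Carrizosa (1999).

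**Corollary 9.** *Under Assumption 4 and with equal weights, $L$ can be computed in $O(n^3)$ time.*

**Proof.** For each $a$, build the arrangement of the lines $\operatorname{med}(a,b)$. On a track within one of these lines, all but $O(1)$ marks are crossings whose order is now known, so Lemma 5 takes $O(n)$ time. The boundary tracks take $O(n^2\log n)$ time in total. Before step 2, retain only one largest disk for each of the $n$ possible numbers of covered points. □

### 6.2. Location on a network

For a fixed network of straight segments, Plastria and Carrizosa (1999, Section 7.5) obtain $O(n^2)$ candidates in $O(n^3)$ time. Our algorithm is faster.

**Corollary 10.** *If Assumption 4 holds and $S=\operatorname{bd}S$, then $L$ has $O(n^2)$ members and can be computed in $O(n^2\log n)$ time.*

**Proof.** Every centre lies on a boundary track, so step 1 needs only $O(1)$ tracks for each $a$. □

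## 7. Extensions and suggestions for further research

Lemma 1 and Theorem 2 use only the continuity of the distances and the number of sign patterns. Suppose for instance that $a$ is covered when $\lambda_a\|x-a\|<r$, for given factors $\lambda_a>0$. The mediatrices are then lines or circles, and $n-1$ of these still form $O(n^2)$ faces. So $O(n^3)$ disks again dominate all proper disks, for any compact $S$.

By Theorem 8, writing down the weighted trade-off curve can require time of order $n^3$. Whether the logarithm in Theorem 6 can be removed is a question of A. Tamir, recorded by Plastria and Carrizosa (1999), which we do not settle. The proof of Corollary 9 carries out step 1 in $O(n^3)$ time for arbitrary weights, so only the sorting in step 2 stands in the way.
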